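# Universality of reproducing kernel Hilbert $C^*$-modules and weak expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive definite kernel with values in a $C^*$-algebra $\mathcal A$ generates a reproducing kernel Hilbert $C^*$-module (RKHM) over $\mathcal A$, and another one over every larger $C^*$-algebra $\mathcal C$. In this paper, we ask whether the universality of the kernel depends on this choice. We show that universality over $\mathcal C$ implies universality over $\mathcal A$ for all kernels if and only if the inclusion admits a weak expectation. It suffices to test kernels on one infinite data space, or translation invariant kernels on $\mathbb R^d$. With a weak expectation, enlarging the algebra changes no best approximation error. Without one, there is an analytic translation invariant kernel which is universal over $\mathcal C$, although over $\mathcal A$ it approximates scalar functions hardly better than the zero function does. As a result, universality can be decided in the algebra of all bounded operators exactly when $\mathcal A$ has Lance's weak expectation property. For von Neumann algebras, this condition is injectivity.

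## 1 Introduction

Universality is the basic approximation property of a kernel method: every continuous target vanishing at infinity is a uniform limit of linear combinations of kernel sections. It has been studied in detail for reproducing kernel Hilbert spaces (RKHSs) (Steinwart, 2001; Sriperumbudur et al., 2011) and for vector-valued RKHSs (vvRKHSs) (Caponnetto et al., 2008; Carmeli et al., 2010).

Hashimoto et al. (2021) developed a framework for data analysis in RKHMs, where the kernel and the coefficients take values in a $C^*$-algebra $\mathcal A$. They called an RKHM universal if it is dense in $C_0(\mathcal X,\mathcal A)$, and related this property to the injectivity of their kernel mean embedding (KME). In their Sections 2.3 and 4, they also suggested that one may take $\mathcal A=\mathcal B(\mathcal W)$ in applications, because every $C^*$-algebra acts faithfully on a Hilbert space $\mathcal W$. This replacement leaves the kernel unchanged but allows more coefficients. It therefore raises a question:

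> *If an $\mathcal A$-valued kernel is universal with coefficients in a larger $C^*$-algebra $\mathcal C$, is it universal with coefficients in $\mathcal A$?*

On a finite data space the answer is yes. There, universality means that the Gram matrix is invertible, and invertibility does not depend on the ambient $C^*$-algebra. The answer is also yes for radial kernels (Proposition 6.4).

In this paper, we answer the question for every unital inclusion $\mathcal A\subseteq\mathcal C$. The answer is yes for all kernels exactly when there is a weak expectation $\mathcal C\to\mathcal A^{**}$ (Theorem 3.2). Thus, the passage to $\mathcal B(\mathcal W)$ does not affect universality for matrix algebras, commutative algebras, or any other nuclear algebras. It does affect universality for the reduced $C^*$-algebra and the von Neumann algebra of every nonamenable discrete group.

The sufficiency of a weak expectation follows from a short duality argument. Our main contribution is the necessity. Its difficulty is that a weak expectation is a map of norm one, whereas density is a qualitative property which involves no constant. We first show that a bounded one-sided module map already produces a conditional expectation on a corner. We use this fact to factorize an element of $\mathcal A$ with arbitrarily small coefficients in $\mathcal C$, and then assemble a sequence of such factorizations into one kernel. To our knowledge, the dependence of universality on the ambient algebra has not been studied before.

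Section 2 reviews RKHMs and weak expectations. Section 3 gives an explicit example, states the main theorem, and proves the sufficiency. We derive the factorization in Section 4 and construct the kernels in Section 5. Section 6 contains applications, Section 7 compares the results with earlier work, and Section 8 concludes. The result on module maps is proved in Appendix A.

**Notations.** Coefficient algebras are unital, and inclusions and representations of them preserve the unit $1$. No separability is assumed for them. The data space $\mathcal X$ is locally compact Hausdorff. We denote by $C_0(\mathcal X,\mathcal A)$ the space of norm continuous functions vanishing at infinity, and $\operatorname{dist}$ refers to its sup norm $\|\cdot\|_\infty$. Inner products are linear in the second variable. A bounded functional on a $C^*$-algebra is identified with its normal extension to the bidual.

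## 2 Background

We recall RKHMs in Subsection 2.1 and weak expectations in Subsection 2.2.

### 2.1 RKHM and universality

A map $k:\mathcal X\times\mathcal X\to\mathcal A$ is a *positive definite kernel* if all matrices $[k(x_i,x_j)]_{i,j}$ are positive. It is a *$c_0$-kernel* if, in addition, it is bounded and $\phi(x)=k(\cdot,x)\in C_0(\mathcal X,\mathcal A)$ for every $x$. A kernel on $\mathbb R^d$ is *translation invariant* if
$$k(x,y)=\int\exp\big(\sqrt{-1}(x-y)^T\omega\big)\,d\lambda(\omega)$$
for a positive $\mathcal A$-valued measure $\lambda$ of finite variation.

The RKHM $\mathcal M_k$ is the completion of the module of finite sums $\sum_i\phi(x_i)a_i$ for the inner product $\langle\phi(x)a,\phi(y)b\rangle=a^*k(x,y)b$. For a $c_0$-kernel, convergence in $\mathcal M_k$ implies uniform convergence. Hence $\mathcal M_k$ and the module of finite sums have the same closure in $C_0(\mathcal X,\mathcal A)$.

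**Definition 2.1 (Universality over an algebra).** Let $k$ be an $\mathcal A$-valued $c_0$-kernel and let $\mathcal A\subseteq\mathcal C$. We set
$$\mathcal U_k(\mathcal C)=\overline{\operatorname{span}}\{k(\cdot,x)c\mid x\in\mathcal X,\ c\in\mathcal C\}\subseteq C_0(\mathcal X,\mathcal C).$$
We say that $k$ is *universal over $\mathcal C$* if $\mathcal U_k(\mathcal C)=C_0(\mathcal X,\mathcal C)$.

This is the definition of Hashimoto et al. (2021, Section 5.2.2) applied to $k$ as a $\mathcal C$-valued kernel. They assume the self-duality of the RKHM in order to construct their KME. Universality is defined without this assumption, and we do not impose it (see Remark 5.2).

The functions $fc$ with $f\in C_0(\mathcal X)$ and $c\in\mathcal C$ span a dense subspace of $C_0(\mathcal X,\mathcal C)$. Therefore,
$$k\text{ is universal over }\mathcal C\iff f1\in\mathcal U_k(\mathcal C)\text{ for all }f\in C_0(\mathcal X).\tag{1}$$
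In particular, universality over $\mathcal A$ always implies universality over $\mathcal C$.

The next lemma is a module version of the usual description of an RKHS by a feature map (cf. Carmeli et al., 2010, Proposition 1).

**Lemma 2.2 (Kernels with prescribed closure).**

1. Let $\mathcal M$ be a Hilbert $\mathcal C$-module, $F\in C_0(\mathcal X,\mathcal M)$, and $k(x,y)=\langle F(x),F(y)\rangle$. Then $\mathcal U_k(\mathcal C)$ is the closure of $\{\langle F(\cdot),v\rangle\mid v\in\mathcal M\}$.
2. Let $f_l\in C_0(\mathcal X,\mathcal A)$ satisfy $\sum_l\|f_l\|_\infty^2<\infty$, and let $k(x,y)=\sum_lf_l(x)f_l(y)^*$. Then, for every $\mathcal C\supseteq\mathcal A$, $\mathcal U_k(\mathcal C)$ is the closed right $\mathcal C$-module generated by the $f_l$.

**Proof.** For the first statement, one inclusion is clear. For the other, let $\epsilon>0$ and choose an $\epsilon$-net $F(y_1),\dots,F(y_n)$ of the precompact set $F(\mathcal X)$. Define the adjointable map $W:\mathcal C^n\to\mathcal M$ by $W\mathbf c=\sum_iF(y_i)c_i$, and set $R=WW^*(WW^*+\epsilon^2)^{-1}$.

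By the functional calculus, $0\le R\le1$ and $\|(1-R)W\|\le\epsilon$. Hence $\|(1-R)F(x)\|\le2\epsilon$ for all $x$. Since $Rv$ lies in the range of $W$, we have $\langle F(\cdot),Rv\rangle\in\mathcal U_k(\mathcal C)$. This function is within $2\epsilon\|v\|$ of $\langle F(\cdot),v\rangle$.

For the second statement, take $\mathcal M=\ell^2(\mathcal C)$, the standard Hilbert module, and $F(x)=(f_l(x)^*)_l$. ∎

### 2.2 Weak expectations

A *conditional expectation* is a projection of norm one onto a $C^*$-subalgebra. By Tomiyama's theorem, it is a completely positive bimodule map.

**Definition 2.3 (Weak expectation).** A *weak expectation* for $\mathcal A\subseteq\mathcal C$ is a unital completely positive map $E:\mathcal C\to\mathcal A^{**}$ with $E(a)=a$ for $a\in\mathcal A$. An algebra $\mathcal A\subseteq\mathcal B(\mathcal W)$ has the *weak expectation property* (WEP) if this inclusion admits a weak expectation.

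We use the following standard facts (Lance, 1973; Brown and Ozawa, 2008).

- A weak expectation is an $\mathcal A$-bimodule map.
- If $\mathcal A$ has the WEP, then every inclusion $\mathcal A\subseteq\mathcal C$ admits a weak expectation. Nuclear $C^*$-algebras have the WEP.
- A von Neumann algebra has the WEP if and only if it is injective. Commutative von Neumann algebras are injective.
- For a discrete group $\Gamma$, each of $C_r^*(\Gamma)$ and the group von Neumann algebra $L(\Gamma)$ has the WEP if and only if $\Gamma$ is amenable.

We also use the following theorem of Christensen and Sinclair (1995). See Pisier (1995) for the semifinite case and Pisier (2020) for another treatment.

**Proposition 2.4 (Completely bounded projections).** Let $M\subseteq N$ be von Neumann algebras. If there is a completely bounded projection from $N$ onto $M$, then there is a conditional expectation from $N$ onto $M$.

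## 3 Dependence of universality on the ambient algebra

Subsection 3.1 shows by an example that the ambient algebra can matter. Subsection 3.2 determines when it does.

### 3.1 An explicit kernel

**Example 3.1.** Partition $\{1,2,\dots\}$ into sets $J_n$ with $|J_n|=m_n^2$, where $m_n=16^n$. For $j\in J_n$, let $\Gamma_j$ be a cyclic group of order $m_n$, and let $\Gamma$ be the free product of all the $\Gamma_j$. Let $\mathcal A$ be $C_r^*(\Gamma)$ or $L(\Gamma)$, with canonical trace $\tau$, and let $\mathcal C=\mathcal B(\ell^2(\Gamma))$. Writing $\lambda_g$ for left translation, we set
$$p_j=\frac1{m_n}\sum_{g\in\Gamma_j}\lambda_g,\qquad t_j=\frac{p_j}{2^nm_n}\qquad(j\in J_n).$$
On the discrete space $\mathcal X=\{0,1,2,\dots\}$, define
$$k(0,0)=\sum_{j\ge1}4^{-j}t_j^2,\qquad k(0,j)=k(j,0)=-4^{-j}t_j,\qquad k(j,j)=4^{-j}1\qquad(j\ge1),$$
and let all other values be $0$. By Lemma 2.2, both $\mathcal U_k(\mathcal A)$ and $\mathcal U_k(\mathcal C)$ are generated by the functions $\chi_j1-\chi_0t_j$, where $\chi_j$ is the indicator function of $\{j\}$.

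*The kernel is not universal over $\mathcal A$.* We have $|\tau(t_ja)|\le\tau(t_j)\|a\|$ and $\sum_j\tau(t_j)=1$. Thus
$$u\mapsto\tau(u(0))+\sum_{j\ge1}\tau(t_ju(j))$$
is a nonzero bounded functional on $C_0(\mathcal X,\mathcal A)$. It vanishes on $(\chi_j1-\chi_0t_j)a$ for every $a\in\mathcal A$.

*The kernel is universal over $\mathcal C$.* Let $r_j$ be the projection onto the span of the reduced words beginning with a letter of $\Gamma_j$. The partial isometries $\lambda_g(1-r_j)$, $g\in\Gamma_j$, have orthogonal ranges, and these ranges lie under $r_j$ when $g\ne1$. Hence, for $j\in J_n$,
$$\|p_j(1-r_j)\|=m_n^{-1/2},\qquad m_np_j(1-r_j)=1+d_j,$$
where $d_j=r_jd_j$ and $\|d_j\|=m_n^{1/2}$. Put $b_j=2^np_j(1-r_j)$. Since the $r_j$ are mutually orthogonal,
$$\|b_j\|=2^{-n},\qquad\Big\|\sum_{j\in J_n}t_jb_j-1\Big\|=m_n^{-2}\Big\|\sum_{j\in J_n}d_j\Big\|\le4^{-n}.$$
Therefore, $\sum_{j\in J_n}(\chi_0t_j-\chi_j1)b_j\to\chi_01$ uniformly. It follows that $\mathcal U_k(\mathcal C)$ contains $\chi_01$, and then every $\chi_j1$.

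### 3.2 Characterization by weak expectations

**Theorem 3.2 (Descent of universality).** Let $\mathcal A\subseteq\mathcal C$ be a unital inclusion of $C^*$-algebras. Fix $d\ge1$ and an infinite, second countable, locally compact Hausdorff space $\mathcal X_0$. The following conditions are equivalent.

(a) The inclusion admits a weak expectation.

(b) For every $\mathcal X$, every $\mathcal A$-valued $c_0$-kernel $k$ on $\mathcal X$, and every $u\in C_0(\mathcal X,\mathcal A)$,
$$\operatorname{dist}(u,\mathcal U_k(\mathcal A))=\operatorname{dist}(u,\mathcal U_k(\mathcal C)).$$

(c) Every $\mathcal A$-valued $c_0$-kernel on $\mathcal X_0$ which is universal over $\mathcal C$ is universal over $\mathcal A$.

(d) Every translation invariant $\mathcal A$-valued $c_0$-kernel on $\mathbb R^d$ which is universal over $\mathcal C$ is universal over $\mathcal A$.

If these conditions fail, then for every $\epsilon\in(0,1)$ there is a real analytic, translation invariant $\mathcal A$-valued $c_0$-kernel $k$ on $\mathbb R^d$ which is universal over $\mathcal C$ and satisfies
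$$\operatorname{dist}(f1,\mathcal U_k(\mathcal A))\ge\frac{\|f\|_\infty}{1+\epsilon}\qquad\text{for all }f\in C_0(\mathbb R^d).\tag{2}$$

By Eq. (1), condition (b) implies (c) and (d). We prove (a)$\Rightarrow$(b) here. The remaining assertions are Propositions 5.1 and 5.3.

**Proof of (a)$\Rightarrow$(b).** The inequality $\ge$ is clear. Let $\Lambda$ be a functional of norm one on $C_0(\mathcal X,\mathcal A)$ which annihilates $\mathcal U_k(\mathcal A)$. By the Hahn–Banach theorem, it suffices to find a contractive extension of $\Lambda$ to $C_0(\mathcal X,\mathcal C)$ which annihilates $\mathcal U_k(\mathcal C)$.

Write $\Lambda(u)=\langle\xi,\sigma(u)\eta\rangle$ with unit vectors $\xi,\eta$ and a nondegenerate representation $\sigma$ of $C_0(\mathcal X)\otimes\mathcal A$. We have $\sigma(fa)=\sigma_1(f)\sigma_2(a)$ for commuting representations $\sigma_1,\sigma_2$. The normal extension $\bar\sigma_2$ of $\sigma_2$ to $\mathcal A^{**}$ still commutes with $\sigma_1$. Since $C_0(\mathcal X)$ is nuclear, this pair defines a representation $\bar\sigma$ of $C_0(\mathcal X,\mathcal A^{**})$ extending $\sigma$.

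Let $E$ be a weak expectation. Then $\bar\Lambda(u)=\langle\xi,\bar\sigma(E\circ u)\eta\rangle$ is a contractive extension of $\Lambda$. For $c\in\mathcal C$, the module property of $E$ gives
$$\bar\Lambda(k(\cdot,x)c)=\langle\xi,\sigma(k(\cdot,x))\bar\sigma_2(E(c))\eta\rangle.$$
The normal functional $a\mapsto\langle\xi,\sigma(k(\cdot,x))\bar\sigma_2(a)\eta\rangle$ vanishes on $\mathcal A$, and hence on $\mathcal A^{**}$. Thus the right-hand side is $0$. ∎

## 4 Factorization in the absence of a weak expectation

Example 3.1 rests on approximate identities $1\approx\sum_jt_jb_j$ in which $\sum_j\tau(t_j)$ and $\max_j\|b_j\|$ are both small. We show that such identities exist whenever there is no weak expectation, even if $\mathcal A$ has no trace and no nontrivial projection. Subsection 4.1 locates the obstruction in the bidual, and Subsection 4.2 derives the identities.

### 4.1 One-sided module maps

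For von Neumann algebras $M\subseteq N$, we call a projection $q\in M$ *expected* if there is a conditional expectation from $qNq$ onto $qMq$.

**Proposition 4.1 (Module maps produce expected projections).** Let $M\subseteq N$ be von Neumann algebras. Let $P:N\to M$ be a bounded linear map such that $P(ab)=aP(b)$ for $a\in M$ and $b\in N$. If $P(1)\ne0$, then $M$ contains a nonzero expected projection.

The proof is given in Appendix A. For the rest of this section, we set $M=\mathcal A^{**}\subseteq N=\mathcal C^{**}$.

**Lemma 4.2 (A summand without expectations).** If $\mathcal A\subseteq\mathcal C$ has no weak expectation, then there is a nonzero central projection $z\in M$ which dominates no nonzero expected projection.

**Proof.** First, the central support of an expected projection $q$ is expected. Indeed, write the central support as $\sum_iv_iv_i^*$ for partial isometries $v_i\in M$ with $v_i^*v_i\le q$, and let $E:qNq\to qMq$ be a conditional expectation. For a finite index set $I$, the map
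$$b\mapsto\sum_{i,j\in I}v_iE(v_i^*bv_j)v_j^*$$
is a completely positive contraction. On $M$, it is the compression by $\sum_{i\in I}v_iv_i^*$. A point-weak$^*$ cluster point of these maps gives the required expectation.

Now take a maximal orthogonal family of nonzero expected central projections $z_\alpha$, with expectations $E_\alpha$. Its sum $z_0$ is expected, through the map $b\mapsto\sum_\alpha E_\alpha(z_\alpha bz_\alpha)$. If $z_0=1$, this map restricts to a weak expectation on $\mathcal C$. Hence $z=1-z_0\neq0$. By maximality and the first paragraph, $z$ has the stated property. ∎

### 4.2 Factorization with small coefficients

For a state $\varphi$ on $\mathcal A$ and $a\in M$, we set
$$\|a\|_\varphi=\sup\{|\varphi(ac)|\mid c\in\mathcal A,\ \|c\|\le1\}.$$
This is the norm of the functional $\varphi(a\,\cdot)$ on $M$. It satisfies $\|ab\|_\varphi\le\|a\|_\varphi\|b\|$ and $\|a\|_\varphi\le\varphi(aa^*)^{1/2}$ for $a,b\in M$.

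**Proposition 4.3 (Factorization).** Assume $\mathcal A\subseteq\mathcal C$ has no weak expectation. Then there are a state $\varphi$ on $\mathcal A$, a positive contraction $e\in\mathcal A$ with $\varphi(e)=1$, and a subspace $\mathcal T\subseteq e\mathcal A$ with $\mathcal Te=0$, having the following property. For every $\epsilon>0$, there are finitely many $t_j\in\mathcal T$ and $b_j\in\mathcal C$, and an element $c\in\mathcal C$, such that
$$\sum_j\|t_j\|_\varphi\le\epsilon,\qquad\max_j\|b_j\|\le\epsilon,\qquad\Big\|e-e(1-e)c-\sum_jt_jb_j\Big\|\le\epsilon.$$

**Proof.** *(Choice of $\varphi$, $e$, and $\mathcal T$.)* Let $z$ be as in Lemma 4.2. Since $z$ is not expected, $Mz$ is not injective, so $\mathcal Az$ is not commutative. Thus $\mathcal A$ has an irreducible representation $\pi$ of dimension at least two which factors through $\mathcal Az$.

Choose a self-adjoint $a\in\mathcal A$ whose positive and negative parts satisfy $\pi(a_+)\ne0\ne\pi(a_-)$. By irreducibility, some $v\in a_+\mathcal Aa_-$ has $\pi(v)\ne0$. Then $v^2=0$, and after rescaling, $\|vz\|>1$. We set
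$$y=v^*\max(vv^*,1)^{-1},\qquad e=vy=\min(vv^*,1),\qquad\mathcal T=e\mathcal Av.$$
Since $ve=v^2y=0$, we have $\mathcal Te=0$. The projection $z\chi_{[1,\infty)}(vv^*)$ is nonzero. Let $\varphi$ be a normal state of $M$ whose support $p$ lies under it. Then $pe=ep=p$ and $\varphi(e)=1$.

*(Separation.)* Let $\mathcal S$ be the set of all elements $(1-e)c+\sum_ja_jvb_j$, where the sum is finite and
$$a_j\in\mathcal A,\qquad b_j,c\in\mathcal C,\qquad\sum_j\|a_jv\|_\varphi\le\epsilon,\qquad\|b_j\|\le\epsilon.$$
It suffices to prove $1\in\overline{\mathcal S}$. Indeed, we can then multiply an approximation of $1$ on the left by $e$ and put $t_j=ea_jv$, noting that $\|t_j\|_\varphi=\|a_jv\|_\varphi$.

Suppose $1\notin\overline{\mathcal S}$. The set $\mathcal S$ is absolutely convex, so there is $\psi\in\mathcal C^*$ with $\psi(1)\ne0$ and $|\psi|\le1$ on $\mathcal S$. By scaling, $\psi$ vanishes on $(1-e)\mathcal C$, and
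$$|\psi(avb)|\le\epsilon^{-2}\|av\|_\varphi\|b\|\qquad(a\in\mathcal A,\ b\in\mathcal C).$$
This inequality extends to $b\in N$ by weak$^*$ density of the unit ball. It then extends to $a\in M$ by the Kaplansky density theorem, since $\|\cdot\|_\varphi$ is strong$^*$ continuous on bounded sets. Replacing $b$ by $yb$, we obtain
$$|\psi(aeb)|\le K\|a\|_\varphi\|b\|\qquad(a\in M,\ b\in N),\tag{3}$$
where $K=\epsilon^{-2}\|v\|\|y\|$. Taking $a=1-p$ and $b=1$ gives $\psi(e-p)=0$. Hence
$$\psi(p)=\psi(e)=\psi(1)\ne0.$$

*(Construction of a module map.)* For $a\in pMp$, we have $ae=a$. Moreover, $\varphi(ac)=\varphi(apcp)$ for $c\in M$, so $\|a\|_\varphi$ is the norm of $\varphi(a\,\cdot)$ on $pMp$. These functionals are dense in the predual of $pMp$, because $\varphi$ is faithful there. By Eq. (3), each $b\in pNp$ therefore determines a unique $P(b)\in pMp$ such that
$$\varphi(aP(b))=\psi(ab)\quad(a\in pMp),$$
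and $\|P(b)\|\le K\|b\|$. By uniqueness, $P$ is a linear left $pMp$-module map. Also, $\varphi(P(p))=\psi(p)\ne0$. Proposition 4.1, applied to $pMp\subseteq pNp$, gives a nonzero expected projection under $p\le z$. This contradicts the choice of $z$. ∎

## 5 Construction of the kernels

We construct kernels on $\mathcal X_0$ in Subsection 5.1 and translation invariant kernels in Subsection 5.2. Throughout this section, $\mathcal A\subseteq\mathcal C$ has no weak expectation, $\epsilon\in(0,1)$ is fixed, and $\varphi,e,\mathcal T$ are as in Proposition 4.3.

We apply that proposition successively, with the tolerances $\epsilon_n$ defined below. This gives a partition of $\{1,2,\dots\}$ into consecutive nonempty finite intervals $J_1,J_2,\dots$, and elements $t_j\in\mathcal T$ and $b_j,c_n\in\mathcal C$, such that
$$\sum_{j\in J_n}\|t_j\|_\varphi\le\epsilon_n,\qquad\max_{j\in J_n}\|b_j\|\le\epsilon_n,\qquad\Big\|e-e(1-e)c_n-\sum_{j\in J_n}t_jb_j\Big\|\le\epsilon_n.\tag{4}$$
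Here,
$$\epsilon_n=2^{-n}\epsilon\Big(1+\sum_{i\in J_1\cup\dots\cup J_{n-1}}\|t_i\|\Big)^{-1}.\tag{5}$$
Since $\varphi(e)=1$, we have $\varphi(ea)=\varphi(ae)=\varphi(a)$ for $a\in\mathcal A$. Consequently,
$$\sum_j\|t_j\|_\varphi\le\epsilon,\qquad t_je=t_it_j=0,\qquad\varphi(t_j)=0.\tag{6}$$

### 5.1 Kernels on a given data space

**Proposition 5.1 (Failure of condition (c)).** There is a continuous $\mathcal A$-valued $c_0$-kernel on $\mathcal X_0$ which is universal over $\mathcal C$ but not over $\mathcal A$.

**Proof.** The one-point compactification of $\mathcal X_0$ is metrizable. Choose a sequence of distinct points $x_0,x_0',x_1,x_1',\dots$ of $\mathcal X_0$ which converges there to a point outside the sequence. These points have pairwise disjoint neighborhoods. For $j\ge0$, take $u_j\in C_0(\mathcal X_0)$ supported in the neighborhood of $x_j$, with $0\le u_j\le1$ and $u_j(x_j)=1$.

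Put $\Delta_jf=f(x_j)-f(x_j')$ and $\mathcal Z=\{f\in C_0(\mathcal X_0)\mid\Delta_jf=0\text{ for all }j\}$. For every $f\in C_0(\mathcal X_0)$, we have $\Delta_jf\to0$ and $f-\sum_j(\Delta_jf)u_j\in\mathcal Z$. Hence $\mathcal Z$ and the $u_j$ span a dense subspace of $C_0(\mathcal X_0)$.

Let $\mathcal Z_0$ be a countable dense subset of $\mathcal Z$. After rescaling, Lemma 2.2 gives a continuous $c_0$-kernel $k$ such that $\mathcal U_k(\mathcal A)$ and $\mathcal U_k(\mathcal C)$ are both generated by
$$f1\quad(f\in\mathcal Z_0),\qquad u_0(1-e),\qquad u_j1-u_0t_j\quad(j\ge1).$$

*(Over $\mathcal A$.)* By Eq. (6), the functional
$$\Lambda(u)=\varphi(\Delta_0u)+\sum_{j\ge1}\varphi(t_j\Delta_ju)$$
is bounded on $C_0(\mathcal X_0,\mathcal A)$. It annihilates every right $\mathcal A$-multiple of a generator, and $\Lambda(u_01)=1$. Thus $k$ is not universal over $\mathcal A$.

*(Over $\mathcal C$.)* The module $\mathcal U_k(\mathcal C)$ contains
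$$u_0(1-e)(1+ec_n)-\sum_{j\in J_n}(u_j1-u_0t_j)b_j.$$
By Eq. (4) and the disjointness of the supports, this function is within $2\epsilon_n$ of $u_01$. Hence $\mathcal U_k(\mathcal C)$ contains $u_01$, then all the $u_j1$, and finally $f1$ for all $f\in C_0(\mathcal X_0)$. Eq. (1) completes the proof. ∎

**Remark 5.2.** Suppose $\mathcal A$ is a von Neumann algebra. Replacing $\mathcal M_k$ by its self-dual completion does not restore universality. Indeed, the above kernel has $\phi\in C_0(\mathcal X_0,\mathcal M_k)$, so Lemma 2.2 shows that the completion gives the same uniform closure.

Moreover, $\varphi$ can be chosen normal on $\mathcal A$. Let $z_{\mathrm{nor}}\in\mathcal A^{**}$ be the central projection supporting the normal functionals. If $zz_{\mathrm{nor}}=0$ in the proof of Lemma 4.2, then $z_{\mathrm{nor}}$ is expected. Since $\mathcal A^{**}z_{\mathrm{nor}}\cong\mathcal A$, this would give a conditional expectation $\mathcal C\to\mathcal A$. We may therefore replace $z$ by $zz_{\mathrm{nor}}\ne0$.

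### 5.2 Translation invariant kernels

**Proposition 5.3 (Failure of condition (d)).** There is a real analytic, translation invariant $\mathcal A$-valued $c_0$-kernel on $\mathbb R^d$ which is universal over $\mathcal C$ and satisfies Eq. (2).

For a translation invariant kernel, the relations (4) cannot be placed at separate points. We separate them instead by complex Gaussians which are nearly biorthogonal under convolution. We write
$$\hat g(\omega)=\int\exp(-\sqrt{-1}x^T\omega)g(x)\,dx,\qquad v^\vee(x)=(2\pi)^{-d}\int\exp(\sqrt{-1}x^T\omega)v(\omega)\,d\omega.$$
The map $v\mapsto v^\vee$ is a contraction from the Bochner space $L^1(\mathbb R^d,\mathcal C)$ into $C_0(\mathbb R^d,\mathcal C)$, and its range is dense. For $\operatorname{Re}\zeta>0$, let $\gamma_\zeta(x)=(4\pi\zeta)^{-d/2}\exp(-|x|^2/(4\zeta))$. Then
$$\hat\gamma_\zeta(\omega)=\exp(-\zeta|\omega|^2),\qquad\|\gamma_\zeta\|_\infty=(4\pi|\zeta|)^{-d/2},\qquad\|\gamma_\zeta\|_1=\Big(\frac{|\zeta|}{\operatorname{Re}\zeta}\Big)^{d/2}.$$

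**Lemma 5.4 (Nearly biorthogonal Gaussians).** There are Schwartz functions $g_j,h_j$ and numbers $\alpha_j>0$ such that

1. $\|g_j\|_1=1$, $\|\hat g_j\|_\infty=\alpha_j$, and $\alpha_j\|t_j\|\max J_n\le2^{-j}$ for $j\in J_n$;
2. $g_j*h_j=\gamma_2$, and $\|g_i*h_j\|_\infty\le\alpha_i$ for $i\ne j$;
3. $\sum_{j\in J_n}|h_j(x)|\le1$ for all $x$ and $n$.

**Proof.** Choose $\zeta_j$ with $\operatorname{Re}\zeta_j=1$ and $|\zeta_{j+1}|\ge2|\zeta_j|$, so large that $\alpha_j=|\zeta_j|^{-d/2}$ satisfies the inequality in the first statement. For $s_j\in\mathbb R^d$, set
$$g_j=\alpha_j\gamma_{\zeta_j}(\cdot+s_j),\qquad h_j=\alpha_j^{-1}\gamma_{\bar\zeta_j}(\cdot-s_j).$$
The first statement and the identity $g_j*h_j=\gamma_2$ follow from the formulas above. For $i\ne j$, we have $|\zeta_i+\bar\zeta_j|\ge|\zeta_j|/2$, and thus
$$\|g_i*h_j\|_\infty=\alpha_i\Big(\frac{|\zeta_j|}{4\pi|\zeta_i+\bar\zeta_j|}\Big)^{d/2}\le\alpha_i.$$
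Finally, each $h_j$ vanishes at infinity and has sup norm $(4\pi)^{-d/2}<1/2$. The third statement holds once the finitely many points $s_j$, $j\in J_n$, are far enough apart. ∎

**Proof of Proposition 5.3.** We define
$$G(\omega)=\sum_j\hat g_j(\omega)t_j,\qquad Q(\omega)=1-e-G(\omega),\qquad w(\omega)=\exp(-|\omega|^2)Q(\omega)Q(\omega)^*.$$
By Lemma 5.4, the series converges absolutely and uniformly. Thus $w$ is positive and continuous, and it has Gaussian decay. It follows that $k(x,y)=w^\vee(x-y)$ is a real analytic, translation invariant $\mathcal A$-valued $c_0$-kernel. Eq. (6) gives $Ge=G^2=0$, and hence
$$Qe=e(1-e),\qquad(1+G)Q=1-e.\tag{7}$$

*(The lower bound over $\mathcal A$.)* For $y\in\mathbb R^d$, define
$$\Lambda_y(u)=\varphi(u(y))+\sum_j\varphi\big(t_j(g_j*u)(y)\big)\qquad(u\in C_0(\mathbb R^d,\mathcal A)).$$
By Eq. (6) and $\|g_j\|_1=1$, we have $\|\Lambda_y\|\le1+\epsilon$, and $\Lambda_y(f1)=f(y)$ for scalar $f$. For $v\in L^1(\mathbb R^d,\mathcal A)$, Eq. (7) gives
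$$\Lambda_y((Qv)^\vee)=(2\pi)^{-d}\int\exp(\sqrt{-1}y^T\omega)\,\varphi\big((1-e)v(\omega)\big)\,d\omega=0.$$
Every function $k(\cdot,x)a$ with $a\in\mathcal A$ has the form $(Qv)^\vee$. Thus $\Lambda_y$ annihilates $\mathcal U_k(\mathcal A)$, and $\operatorname{dist}(f1,\mathcal U_k(\mathcal A))\ge|f(y)|/(1+\epsilon)$. Taking the supremum over $y$ proves Eq. (2).

*(Functions in $\mathcal U_k(\mathcal C)$.)* We claim that
$$(Qv)^\vee\in\mathcal U_k(\mathcal C)\qquad\text{for all }v\in L^1(\mathbb R^d,\mathcal C).\tag{8}$$
Let $\chi\in C_c^\infty(\mathbb R^d)$ and $b\in\mathcal C$, and let $f$ be the Schwartz function with $\hat f(\omega)=\exp(|\omega|^2)\chi(\omega)$. Then
$$(QQ^*\chi b)^\vee=\int k(\cdot,y)b\,f(y)\,dy\in\mathcal U_k(\mathcal C).$$
The functions $\chi b$ span a dense subspace of $L^1(\mathbb R^d,\mathcal C)$, so $(QQ^*v)^\vee\in\mathcal U_k(\mathcal C)$ for all $v$. Now replace $v$ by $(QQ^*+\delta^2)^{-1}Qv$. Since $\|Q-QQ^*(QQ^*+\delta^2)^{-1}Q\|_\infty\le\delta$, letting $\delta\to0$ proves Eq. (8).

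*(Approximation of $\gamma_2e$.)* Put $H_n=\sum_{j\in J_n}h_jb_j$, so that $\|H_n\|_\infty\le\epsilon_n$. We apply Eq. (8) to $v=\hat\gamma_2ec_n-\hat H_n$. By Eq. (7), $\mathcal U_k(\mathcal C)$ contains
$$U_n=\gamma_2e(1-e)c_n-(1-e)H_n+\sum_it_i(g_i*H_n).$$
We split the last sum into three parts.

- The terms with $i<\min J_n$ have total norm at most $\epsilon_n\sum_{i<\min J_n}\|t_i\|\le2^{-n}$, by Eq. (5).
- The terms $(g_i*h_j)t_ib_j$ with $i=j\in J_n$ add up to $\gamma_2\sum_{j\in J_n}t_jb_j$.
- The terms $(g_i*h_j)t_ib_j$ with $i\ge\min J_n$, $j\in J_n$, and $i\ne j$ have total norm at most $\epsilon_n\sum_{i\ge\min J_n}\alpha_i\|t_i\||J_n|\le\epsilon_n$, by Lemma 5.4.

Together with Eq. (4), these estimates give $\|U_n-\gamma_2e\|_\infty\le2^{-n}+3\epsilon_n$. Hence $\gamma_2e\in\mathcal U_k(\mathcal C)$.

*(Universality over $\mathcal C$.)* The module $\mathcal U_k(\mathcal C)$ is translation invariant. The translates of $\gamma_2$ span a dense subspace of $C_0(\mathbb R^d)$, since $\hat\gamma_2$ has no zeros. Therefore, $eu\in\mathcal U_k(\mathcal C)$ for all $u\in C_0(\mathbb R^d,\mathcal C)$. For $v\in L^1(\mathbb R^d,\mathcal C)$, we have the uniformly convergent expansion
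$$v^\vee=(Qv)^\vee+ev^\vee+\sum_jt_j(\hat g_jv)^\vee.$$
By Eq. (8) and $t_j\in e\mathcal A$, every term belongs to $\mathcal U_k(\mathcal C)$. The functions $v^\vee$ are dense, so $k$ is universal over $\mathcal C$. ∎

This completes the proof of Theorem 3.2.

## 6 Applications

Subsection 6.1 treats the passage to $\mathcal B(\mathcal W)$, and Subsection 6.2 gives a consequence for vvRKHSs. Subsection 6.3 shows that two restrictions in Theorem 3.2 cannot be changed.

### 6.1 Replacing the algebra by $\mathcal B(\mathcal W)$

**Corollary 6.1 (Characterization of the WEP).** Let $\mathcal A\subseteq\mathcal B(\mathcal W)$. Universality over $\mathcal A$ and universality over $\mathcal B(\mathcal W)$ agree for all $\mathcal A$-valued $c_0$-kernels if and only if $\mathcal A$ has the WEP. It suffices to test kernels on $[0,1]$, or translation invariant kernels on $\mathbb R$. In particular:

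1. for a von Neumann algebra $\mathcal A$, they agree if and only if $\mathcal A$ is injective;
2. for $\mathcal A=C_r^*(\Gamma)$ or $L(\Gamma)$, they agree if and only if the discrete group $\Gamma$ is amenable.

**Proof.** Combine Theorem 3.2 with the facts in Subsection 2.2. ∎

The algebras $\mathbb C^{m\times m}$, $L^\infty(\Omega)$, and $\mathcal B(L^2(\Omega))$ used in the applications of Hashimoto et al. (2021) all have the WEP. For them, enlarging the algebra does not change the distance of any target from the RKHM.

**Example 6.2.** By Kirchberg (1993), the full group $C^*$-algebra $C^*(\mathbb F_\infty)$ has the WEP if and only if the Connes embedding problem has a positive answer. That problem is therefore equivalent to asking whether the universality of $C^*(\mathbb F_\infty)$-valued kernels on $[0,1]$ is independent of the ambient algebra. By the negative solution of Ji et al. (2020), it is not.

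### 6.2 Universality of the associated vvRKHSs

**Corollary 6.3 (Universality in all representations).** Assume $\mathcal A$ does not have the WEP. Then there is a translation invariant $\mathcal A$-valued $c_0$-kernel $k$ which satisfies Eq. (2) and has the following property. For every representation $\pi:\mathcal A\to\mathcal B(\mathcal W')$, the kernel $\pi\circ k$ is universal over $\mathcal B(\mathcal W')$, and its vvRKHS is dense in $C_0(\mathbb R^d,\mathcal W')$.

**Proof.** Apply Theorem 3.2 to an inclusion $\mathcal A\subseteq\mathcal B(\mathcal W)$. By Arveson's extension theorem, $\pi$ extends to a unital completely positive map $\tilde\pi:\mathcal B(\mathcal W)\to\mathcal B(\mathcal W')$. Its multiplicative domain contains $\mathcal A$.

If $\sum_ik(\cdot,x_i)c_i$ is within $\delta$ of $f1$, then so is $\sum_i\pi(k(\cdot,x_i))\tilde\pi(c_i)$. This proves the first assertion by Eq. (1). Applying these operators to $h\in\mathcal W'$ shows that the closure of the vvRKHS contains $fh$, and such functions span a dense subspace. ∎

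### 6.3 Finite data spaces and radial kernels

In Theorem 3.2, the space $\mathcal X_0$ cannot be finite, and translation invariant kernels cannot be replaced by radial ones. Here, a *radial kernel* has the form $k(x,y)=\int_{[0,\infty)}\exp(-t|x-y|^2)\,d\eta(t)$ for a positive $\mathcal A$-valued measure $\eta$ of finite variation.

**Proposition 6.4 (Two classes without dependence).** A kernel on a finite set is universal over $\mathcal C\supseteq\mathcal A$ if and only if its Gram matrix is invertible. A radial $c_0$-kernel is universal over $\mathcal C$ if and only if $k(0,0)$ is invertible. Neither condition depends on $\mathcal C$.

**Proof.** On a set of $n$ points, universality means that the Gram matrix $\mathbf G$ has dense range in $\mathcal C^n$. In that case, $\|\mathbf G\mathbf R-1\|<1$ for some matrix $\mathbf R$, so the self-adjoint matrix $\mathbf G$ is invertible. The converse is clear.

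Let $k$ be radial. If it is universal over $\mathcal C$, then some $u$ in the RKHM over $\mathcal C$ has $u(0)$ invertible. The Cauchy–Schwarz inequality $u(0)u(0)^*\le\|u\|^2k(0,0)$ shows that $k(0,0)$ is invertible.

Conversely, assume $k(0,0)$ is invertible. The $c_0$ condition gives $\eta(\{0\})=0$, so $\eta([1/R,R])$ is invertible for large $R$. We have $k(x,y)=w^\vee(x-y)$ for the integrable function
$$w(\omega)=\int_{(0,\infty)}(\pi/t)^{d/2}\exp(-|\omega|^2/(4t))\,d\eta(t),$$
which is continuous and invertible for $\omega\ne0$. Thus the functions $w\chi b$, with $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ and $b\in\mathcal C$, span a dense subspace of $L^1(\mathbb R^d,\mathcal C)$. Since $(w\chi b)^\vee=\int k(\cdot,y)b\,\chi^\vee(y)\,dy$ belongs to $\mathcal U_k(\mathcal C)$, the kernel is universal.

The last assertion is spectral permanence. ∎

## 7 Connection with existing results

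We compare our results with work on kernels in Subsection 7.1 and with work on operator algebras in Subsection 7.2.

### 7.1 Connection with universal kernels

The closest earlier result is due to Hashimoto et al. (2021). They proved that universality implies the injectivity of their KME, and that the converse holds for matrix algebras. Moslehian (2021) developed a vector-valued version of RKHMs, and Mayer and Yun (2026) studied kernel embeddings of operator-valued measures. Our question concerns a change of the coefficient algebra, and we are not aware of an answer to it in this literature.

For vvRKHSs, Caponnetto et al. (2008), Carmeli et al. (2010), and Guella (2020) characterize universality by integral operators and vector measures. Corollary 6.3 shows that, without the WEP, such criteria cannot certify the universality of an RKHM even when they are applied in all representations. This contrasts with density in the norm of a Hilbert $C^*$-module, which is detected by Hilbert space localizations (Kaad and Lesch, 2012).

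### 7.2 Connection with weak expectations

Weak expectations have been characterized by maximal tensor products (Lance, 1973; Kirchberg, 1993) and by tight Riesz interpolation (Kavruk, 2016). Bearden and Crann (2020) characterize the WEP by complete isometry of maps between module tensor products. Crisp (2017) uses weak expectations as a hypothesis for the descent of Hilbert $C^*$-modules. The implication (a)$\Rightarrow$(b) is of the same type as these results. Conditions (c) and (d) differ from the known criteria just listed in that they concern only density in the sup norm, with no constant and no matrix amplification.

Proposition 4.1 is related to the theorem of Bunce and Paschke (1978) on bounded two-sided module projections from $\mathcal B(\mathcal W)$. It is also related to a theorem of Frank and Paulsen (2001) on completely bounded one-sided module projections. The maps arising from Proposition 4.3 are only bounded and one-sided, so neither theorem applies. In the properly infinite case, we use a known averaging device (Haagerup and Pisier, 1993; see also Christensen and Wang, 2013) together with Proposition 2.4. In the finite case, we use a random projection to produce a hypertrace in the sense of Connes (1976).

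## 8 Conclusions and future works

The universality of a $C^*$-algebra-valued kernel is a property of the kernel together with its coefficient algebra. We showed that it descends along an inclusion, for all kernels, exactly when the inclusion admits a weak expectation. As far as universality is concerned, $\mathcal B(\mathcal W)$ can thus stand in for precisely the algebras with the WEP.

Our translation invariant kernels have continuous spectral densities, and the construction gives no rate of decay in space. We do not know whether they can always be chosen integrable or compactly supported.

## Appendix A. Proof of Proposition 4.1

Let $c=P(1)$. For small $\delta>0$, the projection $q_0=\chi_{[\delta,\infty)}(cc^*)$ is nonzero and equals $cc'$ for some $c'\in M$. For any projection $q\le q_0$ in $M$, the map $b\mapsto P(b)c'q$ is a bounded left $qMq$-module map from $qNq$ to $qMq$, and it sends $q$ to $q$.

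By the type decomposition, we may therefore assume that $P$ is a projection onto $M$ and that one of the following holds:

- $M$ is commutative;
- $M$ is properly infinite;
- $M$ is of type $\mathrm{II}_1$ and has a faithful normal tracial state $\tau$.

In the first case, $M$ is injective and the proof is complete.

### A.1 The properly infinite case

Fix $n$ and choose isometries $s_1,\dots,s_n\in M$ with $\sum_is_is_i^*=1$. Let $\mathcal G$ be the unitary group of the matrix algebra spanned by the $s_is_j^*$. Using its normalized Haar measure, define
$$\tilde P(b)=\int_{\mathcal G}P(bu)u^*\,du,\qquad P_n(b)=s_1^*\tilde P(s_1bs_1^*)s_1.$$
Both maps are projections onto $M$, and $\|\tilde P\|\le\|P\|$. The map $\tilde P$ is a left $M$-module map and a right module map over the matrix algebra. Hence
$$\tilde P\Big(\sum_{i,j}s_ib_{ij}s_j^*\Big)=\sum_{i,j}s_iP_n(b_{ij})s_j^*.$$
Since $[b_{ij}]\mapsto\sum_{i,j}s_ib_{ij}s_j^*$ is isometric, the $n$-th matrix amplification of $P_n$ has norm at most $\|P\|$. A point-weak$^*$ cluster point of $(P_n)$ is thus a completely bounded projection onto $M$. Proposition 2.4 gives a conditional expectation.

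### A.2 The finite case

Put $K=\|P\|$ and $\psi=\tau\circ P$. For $a\in M$ and $b\in N$, the module property gives $|\psi(ab)|\le K\tau(|a|)\|b\|$. We regard $M\subseteq N$ as $C^*$-subalgebras of $N^{**}$. The inequality then extends to $b\in N^{**}$.

By the polar decomposition, there is a partial isometry $u\in N^{**}$ such that $b\mapsto\psi(bu)$ is positive and has norm $\|\psi\|\ge1$. Normalizing, we obtain a normal state $\rho$ on $N^{**}$ with
$$|\rho(ab)|\le K\tau(|a|)\|b\|\qquad(a\in M,\ b\in N^{**}).\tag{9}$$

We use the Haagerup spaces $L^r(N^{**})$ and Hölder's inequality, which holds in them for all positive exponents (Terp, 1981; Fack and Kosaki, 1986). Let $h\in L^1(N^{**})$ be the density of $\rho$, and let $\xi=h^{1/2}$, a unit vector in $L^2(N^{**})$.

**Lemma A.1 (A lower bound for compressions).** For every projection $p\in M$,
$$\rho(p)^3\le K^2\tau(p)^2\langle\xi,p\xi p\rangle.$$

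**Proof.** Put $F(s)=\|h^sp\|_{1/s}$. For $s=1/2$ and $s=3/4$, Hölder's inequality gives
$$F(s)^2=\|(ph^{s-1/4})(h^{s+1/4}p)\|_{1/(2s)}\le F(s-1/4)F(s+1/4).$$
Combining these two inequalities, we obtain $F(1/2)^6\le F(1)^2F(1/4)^4$. Now $F(1/2)^2=\rho(p)$ and $F(1/4)^4=\|p\xi p\|_2^2=\langle\xi,p\xi p\rangle$. Finally, $F(1)\le K\tau(p)$ by Eq. (9). ∎

Fix an integer $m>K^2$ and matrix units $(e_{ij})_{i,j=1}^m$ in $M$ with $\sum_ie_{ii}=1$. Put $M_1=e_{11}Me_{11}$ and $\xi_j=e_{1j}\xi e_{j1}$. Let $\mathcal K_j\subseteq L^2(N^{**})$ be the closed convex hull of the vectors $w^*\xi_jw$, where $w$ runs over the unitaries of $M_1$.

**Lemma A.2 (A convex hull which avoids zero).** There is $j$ such that $0\notin\mathcal K_j$.

**Proof.** Suppose not, and let $\delta>0$. There are independent random unitaries $w_1,\dots,w_m$ of $M_1$, each taking finitely many values, such that $\|\mathbb E[w_j^*\xi_jw_j]\|_2\le\delta$. We multiply each $w_j$ by an independent uniform fourth root of unity, which does not change these expectations. Set
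$$v_j=e_{j1}w_j,\qquad p=\frac1m\sum_{i,j}v_iv_j^*.$$
We have $v_j^*v_j=e_{11}$ and $v_jv_j^*=e_{jj}$. Thus $p$ is a projection with $\tau(p)=1/m$, and $\mathbb E[p]=m^{-1}1$.

Because of the random phases, $\mathbb E[v_iv_j^*\xi v_rv_l^*]$ vanishes unless either $i=j$ and $r=l$, or $i=l\ne j=r$. The terms of the first kind add up to $\xi$. Using independence for the terms of the second kind, we obtain
$$\mathbb E\langle\xi,p\xi p\rangle=\frac1{m^2}+\frac1{m^2}\sum_{i\ne j}\big\langle\mathbb E[w_i^*\xi_iw_i],\mathbb E[w_j^*\xi_jw_j]\big\rangle\le\frac1{m^2}+\delta^2.$$
Jensen's inequality and Lemma A.1 now give
$$\frac1{m^3}\le\mathbb E[\rho(p)^3]\le\frac{K^2}{m^2}\Big(\frac1{m^2}+\delta^2\Big).$$
Letting $\delta\to0$ yields $m\le K^2$, a contradiction. ∎

Let $j$ be as in Lemma A.2, and let $\eta\ne0$ be the element of $\mathcal K_j$ of minimal norm. By its uniqueness, $w^*\eta w=\eta$ for all unitaries $w\in M_1$. Hence $\theta(b)=\langle\eta,b\eta\rangle$ is a nonzero positive functional on $e_{11}Ne_{11}$ which satisfies $\theta(ab)=\theta(ba)$ for $a\in M_1$.

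For $a\in M_1$ and a unitary $w\in M_1$, Eq. (9) gives
$$\|aw^*\xi_jw\|_2^2\le\rho(e_{j1}wa^*aw^*e_{1j})\le K\tau(a^*a).$$
This bound passes to the closed convex hull, so $\theta(a^*a)\le K\tau(a^*a)$. Thus the restriction of $\theta$ to $M_1$ is a nonzero normal trace. Let $q\in M_1$ be its support.

For positive $b\in qNq$ and positive $a\in qMq$, we have
$$0\le\theta(ab)=\theta(a^{1/2}ba^{1/2})\le\|b\|\theta(a).$$
By the Radon–Nikodym theorem for the faithful normal trace $\theta|_{qMq}$, there is a unique positive $E(b)\in qMq$ with $\theta(ab)=\theta(aE(b))$ for all $a\in qMq$. The map $E$ extends linearly to a positive unital projection from $qNq$ onto $qMq$. Such a map has norm one, so $q$ is a nonzero expected projection. ∎

## References

A. Bearden and J. Crann. A weak expectation property for operator modules, injectivity and amenable actions. arXiv:2009.05690, 2020.

N. P. Brown and N. Ozawa. *$C^*$-Algebras and Finite-Dimensional Approximations*. American Mathematical Society, 2008.

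J. W. Bunce and W. L. Paschke. Quasi-expectations and amenable von Neumann algebras. *Proc. Amer. Math. Soc.*, 71:232–236, 1978.

A. Caponnetto, C. A. Micchelli, M. Pontil, and Y. Ying. Universal multi-task kernels. *J. Mach. Learn. Res.*, 9, 2008.

C. Carmeli, E. De Vito, A. Toigo, and V. Umanità. Vector valued reproducing kernel Hilbert spaces and universality. *Anal. Appl.*, 8, 2010. arXiv:0807.1659.

E. Christensen and A. M. Sinclair. Module mappings into von Neumann algebras and injectivity. *Proc. London Math. Soc.*, 71:618–640, 1995.

E. Christensen and L. Wang. On a von Neumann algebra which is a complemented subspace. arXiv:1312.0450, 2013.

A. Connes. Classification of injective factors. *Ann. of Math.*, 104:73–115, 1976.

T. Crisp. Descent of Hilbert $C^*$-modules. arXiv:1710.07130, 2017.

T. Fack and H. Kosaki. Generalized $s$-numbers of $\tau$-measurable operators. *Pacific J. Math.*, 123, 1986.

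M. Frank and V. I. Paulsen. Injective envelopes of $C^*$-algebras as operator modules. arXiv:math/0106131, 2001.

J. C. Guella. Operator valued positive definite kernels and differentiable universality. arXiv:2003.11199, 2020.

U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Math. J.*, 71:889–925, 1993.

Y. Hashimoto, I. Ishikawa, M. Ikeda, F. Komura, T. Katsura, and Y. Kawahara. Reproducing kernel Hilbert $C^*$-module and kernel mean embeddings. *J. Mach. Learn. Res.*, 22, 2021. arXiv:2101.11410.

Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383, 2020.

J. Kaad and M. Lesch. A local global principle for regular operators in Hilbert $C^*$-modules. *J. Funct. Anal.*, 262, 2012. arXiv:1107.2372.

A. S. Kavruk. Relative weak injectivity for $C^*$-algebras. arXiv:1610.08599, 2016.

E. Kirchberg. On non-semisplit extensions, tensor products and exactness of group $C^*$-algebras. *Invent. Math.*, 112, 1993.

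E. C. Lance. On nuclear $C^*$-algebras. *J. Funct. Anal.*, 12, 1973.

P. N. Mayer and H. Yun. Kernel embedding for operator-valued measures and its application to quantum tomography. arXiv:2605.25146, 2026.

M. S. Moslehian. Vector-valued reproducing kernel Hilbert $C^*$-modules. arXiv:2105.06515, 2021.

G. Pisier. Projections from a von Neumann algebra onto a subalgebra. *Bull. Soc. Math. France*, 123:139–153, 1995.

G. Pisier. *Tensor Products of $C^*$-Algebras and Operator Spaces: The Connes–Kirchberg Problem*. Cambridge University Press, 2020.

B. K. Sriperumbudur, K. Fukumizu, and G. R. G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. *J. Mach. Learn. Res.*, 12, 2011.

I. Steinwart. On the influence of the kernel on the consistency of support vector machines. *J. Mach. Learn. Res.*, 2, 2001.

M. Terp. *$L^p$ Spaces Associated with von Neumann Algebras*. Notes, University of Copenhagen, 1981.
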